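\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\newcommand{\SP}{\operatorname{SP}}
\newcommand{\hit}{\operatorname{hit}}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\title{A Sharp Computational Threshold for the\\ Markov Random Fields behind Survey Propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maneva, Mossel and Wainwright showed that survey propagation and its variants are belief propagation on a family of Markov random fields (MRFs) over partial assignments, indexed by $\rho\in[0,1]$. At $\rho=0$ the field is uniform over solutions, and its marginals can be approximated efficiently on $k$-SAT formulas of maximum degree $d$ as large as $2^{\Omega(k)}$. We show that for every fixed rational $\rho\in(0,1)$ the limit is instead linear in $k$, and we locate it. There is a constant $c(\rho)$ such that the following holds for each $\eps>0$ and all sufficiently large $k$. If $d\le(c(\rho)-\eps)k$, then the partition function and the marginals have a deterministic approximation scheme, and every variable has bias $e^{-\Omega(k)}$. If $d\ge(c(\rho)+\eps)k$, then it is NP-hard to decide whether a given variable is almost surely $0$ or almost surely $1$. The same dichotomy holds under any fixed lower bound on the girth, with a constant that stays bounded as the girth grows. The constant is defined by an extremal problem and is $e^{\Theta(1/\rho)}$ as $\rho\to0$. We find it in closed form for $\rho\ge0.9$ and unrestricted girth. For $\rho=1$ and every $k\ge3$, approximating the partition function takes polynomial time if $d\le k$ and is NP-hard if $d\ge k+1$.
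\end{abstract}

\section{Introduction}

Many algorithms for constraint satisfaction estimate the marginals of a probability distribution, fix the most biased variables, and repeat. The distribution must have two properties. Its marginals must say something about the solutions, and they must be computable. The survey propagation algorithm of M\'ezard, Parisi and Zecchina~\cite{MPZ,BMZ} is a particularly successful method of this type for random $k$-SAT, although it was not originally described in terms of a Markov random field.

Maneva, Mossel and Wainwright~\cite{MMW} identified such a field for each algorithm in the family $\SP(\rho)$, which runs from ordinary belief propagation at $\rho=0$ to pure survey propagation at $\rho=1$. Their \emph{extended MRF} $p_\rho$ is supported on partial assignments. They proved an identity that presents $p_\rho$ as a smoothing of the uniform distribution on solutions, and suggested that the smoothing is what helps local algorithms. Their paper closes with two questions: for which parameters are the marginals of $p_\rho$ useful, and for which can efficient message passing approximate them?

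\subsection{Our contributions}

We study these questions in the worst case over $k$-SAT formulas in which each variable occurs at most $d$ times. The first conclusion is that smoothing can make inference much harder. At $\rho=0$, efficient algorithms exist for $d$ exponential in $k$. For any fixed rational $\rho>0$ and large $k$, the problem is NP-hard already when $d$ is a constant multiple of $k$.

We determine this constant by proving matching bounds (Theorem~\ref{thm:main}). Fix a rational $\rho\in(0,1)$ and a lower bound $\ell$ on the girth of the factor graph. As $k\to\infty$, two changes occur together at degree $(c_\ell(\rho)+o(1))k$. Below this degree the marginals can be approximated in polynomial time, but they are all within $e^{-\Omega(k)}$ of the marginals of the formula with no clauses. Above it a variable can be almost completely biased, and finding the direction of its bias is NP-hard. The constants $c_\ell(\rho)$ are bounded in $\ell$. Thus the lower bound applies to locally tree-like formulas, which are the ones for which message passing is designed.

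The constant is determined by the largest factor, per clause, by which clauses can \emph{increase} the partition function. At $\rho=0$ no increase is possible, which explains why that case is so different. We show that $c_\ell(\rho)=e^{\Theta(1/\rho)}$ as $\rho\to0$. For $0.9\le\rho<1$ and unrestricted girth, we show that the constant equals
\[
\frac{\ln(2+\rho^2)}{\ln(2+\rho^2)-2\ln(2-\rho)}
\]
(Theorem~\ref{thm:const}). At $\rho=0.95$, one of the most successful settings in the experiments of~\cite{MMW}, this is about $1.10$. Finally, for $\rho=1$ we locate the threshold for approximating the partition function exactly, for every $k\ge3$ (Theorem~\ref{thm:one}).

These are worst-case results. They do not address random formulas, or whether decimation guided by inaccurate marginals can still find a solution.

\subsection{Organization}

\begin{itemize}
\item Section~\ref{sec:prev} reviews earlier work, and Section~\ref{sec:setup} gives the definitions and states the two main theorems.
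\item Section~\ref{sec:comb} studies the extremal problem that defines the threshold.
\item Section~\ref{sec:alg} gives the algorithm, and Section~\ref{sec:hard} the matching lower bound.
\item Section~\ref{sec:one} treats $\rho=1$, and Section~\ref{sec:concl} concludes. Three technical proofs are in the appendices.
\end{itemize}

\subsection{Previous work on the extended MRF and on approximate counting}
\label{sec:prev}

The interpretation of $\SP(1)$ as belief propagation was found independently by Braunstein and Zecchina~\cite{BZ}. Ardila and Maneva~\cite{AM} related the smoothing identity of~\cite{MMW} to convex geometries, and Maneva and Sinclair~\cite{MS} used it in first moment calculations. Cores, the assignments in the support of $p_1$, exist non-trivially in random $k$-SAT for $k\ge9$ at suitable densities~\cite{AR}, and they are central to rigorous work on the satisfiability threshold~\cite{CP,DSS}. Lower bounds are known for particular forms of survey-guided decimation on random instances~\cite{GS,Het}. Kroc, Sabharwal and Selman~\cite{KSS} found cores hard to compute in experiments, and observed that the usual self-reduction fails for them. We know of no earlier degree threshold for approximating $p_\rho$ with $\rho>0$.

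The closest results concern $\rho=0$. Moitra~\cite{Moi} gave an approximate counting algorithm for $d\le2^{\Omega(k)}$. The recent counting versions of the Lov\'asz local lemma~\cite{LWYZZ,JMP} reach degrees of order $2^{k/2}/k$, and Bez\'akov\'a et al.~\cite{BGGGS} proved hardness at degrees of order $2^{k/2}$. Our results show that these algorithms have no analogue for fixed rational $\rho>0$ unless $\mathrm{P}=\mathrm{NP}$. The standard example of a sharp computational threshold is that of the hard-core model, due to Weitz~\cite{Wei} and Sly~\cite{Sly}.

We use several known techniques. Lemma~\ref{lem:ppz} adapts the satisfiability coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ}, and the treatment of wide clauses in Lemma~\ref{lem:crit} is in the spirit of Schuler's width reduction~\cite{Sch}. Lemma~\ref{lem:poly} is a form of the convergence criterion for polymer models~\cite{KP,Dob}, whose algorithmic use follows Helmuth, Perkins and Regts~\cite{HPR}. Charging a cluster of clauses to a sparse subset of them is familiar from the algorithmic local lemma~\cite{Alon}.

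\section{Background and problem set-up}
\label{sec:setup}

\subsection{Partial assignments and the extended MRF}

\paragraph{Basic notation:} A clause is a disjunction of literals on distinct variables, and its \emph{width} is the number of literals. A formula $F$ is a list of $m(F)$ clauses on a set of $n(F)$ variables. The \emph{degree} of a variable is the number of clauses containing it. The \emph{girth} of $F$ is the girth of its bipartite factor graph, so it is always at least $4$. A \emph{$(k,d,\ell)$-formula} has all widths equal to $k$, all degrees at most $d$, and girth at least $\ell$. We write $x_+=\max(x,0)$.

\paragraph{Weights:} Under a partial assignment $y\in\{0,1,*\}^n$, each literal is true, false or starred. We call a clause \emph{active} if at most one of its literals is not false. An active clause with a true literal \emph{constrains} the variable of that literal. Any other active clause is \emph{violated}. The assignment is \emph{valid} if no clause is violated. Let $n_*(y)$, $n_c(y)$ and $n_o(y)$ count the starred, the constrained and the remaining variables. The extended MRF of~\cite{MMW} is
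\[
p^F_\rho(y)=\frac{W(y)}{Z(F)},\qquad
W(y)=\Ind{y\text{ valid}}\,\rho^{n_*(y)}(1-\rho)^{n_o(y)},\qquad
Z(F)=\sum_yW(y).
\]
The \emph{bias} of variable $i$ is $|p^F_\rho(y_i=1)-p^F_\rho(y_i=0)|$. If all widths are at least $2$, then the all-$*$ assignment is valid, so $Z(F)>0$ for $\rho>0$.

\paragraph{Normalization:} Except in Section~\ref{sec:one}, we fix $\rho\in(0,1)$ and put
\[
b=2-\rho,\qquad \lambda=\frac1{1-\rho}.
\]
With no clauses, $p_\rho$ is the product measure $\nu$ with $\nu(0)=\nu(1)=(1-\rho)/b$ and $\nu(*)=\rho/b$. We write $\E$ for expectation under $\nu$, and $\E[f;\mathcal A]$ for the expectation of $f$ times the indicator of $\mathcal A$. Define
\[
f_F(y)=\Ind{y\text{ valid}}\,\lambda^{n_c(y)},\qquad R(F)=\E f_F=\frac{Z(F)}{b^{n(F)}}.
\]
Both $f_F$ and $R(F)$ are multiplicative over formulas on disjoint variables, and neither is affected by variables of degree zero. Adding a clause multiplies $f_F(y)$ by at most $\lambda$, and leaves it unchanged if the clause is inactive under $y$.

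\subsection{The threshold}

\begin{definition}
For $\ell\ge4$, the \emph{gain} and the \emph{threshold constant} are
\[
g_\ell(\rho)=\sup_F\frac{\ln R(F)}{m(F)},\qquad
c_\ell(\rho)=1+\frac{\ln(2-\rho)}{g_\ell(\rho)}.
\]
The supremum is over all formulas of girth at least $\ell$ with at least one clause, with no restriction on widths or degrees.
\end{definition}

Clearly $g_\ell\le\ln\lambda$. Lemma~\ref{lem:pos} below shows that $g_\infty:=\inf_\ell g_\ell$ is positive. Hence $1<c_\ell\le\bar c:=1+(\ln b)/g_\infty$ for all $\ell$. The constant $c(\rho)$ of the abstract is $c_4(\rho)$.

An FPTAS is a deterministic algorithm that achieves any given relative error in time polynomial in the input size and the inverse of the error. The polynomial may depend on the fixed parameters $\rho$, $k$ and $d$.

\begin{theorem}
\label{thm:main}
Fix a rational $\rho\in(0,1)$ and $\eps\in(0,1)$. There are $k_0$ and $\eta_0>0$ such that the following hold for all $k\ge k_0$ and all $\ell\ge4$, on the class of $(k,d,\ell)$-formulas $\phi$ with $n$ variables.
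\begin{enumerate}
\item[(a)] Let $d\le(c_\ell(\rho)-\eps)k$. Then $Z(\phi)$ and the marginals $p^\phi_\rho(y_i=x)$ have an FPTAS. Moreover, $|p^\phi_\rho(y_i=x)-\nu(x)|\le e^{-\eta_0k}$ for every variable $i$ and every $x\in\{0,1,*\}$.
\item[(b)] Let $d\ge(c_\ell(\rho)+\eps)k$. Then it is NP-hard to distinguish
\[
p^\phi_\rho(y_1=1)\ge1-e^{-\sqrt n}\qquad\text{from}\qquad p^\phi_\rho(y_1=0)\ge1-e^{-\sqrt n}.
\]
It is also NP-hard to approximate $Z(\phi)$ within a factor $e^{\sqrt n}$.
\end{enumerate}
\end{theorem}

\begin{theorem}
\label{thm:const}
For all sufficiently small $\rho>0$ and all $\ell\ge4$, we have $e^{0.48/\rho}\le c_\ell(\rho)\le e^{12/\rho}$. For $0.9\le\rho<1$,
\[
c_4(\rho)=\frac{\ln(2+\rho^2)}{\ln(2+\rho^2)-2\ln(2-\rho)}.
\]
\end{theorem}

\paragraph{Remarks:}
\begin{enumerate}
\item The form of $c_\ell$ has a simple explanation. A set of variables of degree $ck$ can supply nearly all the literals of $c$ clauses per variable. Holding one of these variables at $0$ costs a factor $b$, provided that one clause is spent on constraining it. The other $c-1$ clauses then behave as short clauses on the remaining variables, and each can return a factor $e^{g_\ell}$. The two effects balance when $e^{g_\ell(c-1)}=b$.
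\item When $d=O(k)$, every variable equals $1$ in a fraction $\frac12\pm O(k2^{-k})$ of the solutions, by the local lemma~\cite{HSS}. So the almost frozen variable in part (b) can be one that is almost unbiased among the solutions. Its bias is created by the smoothing.
\end{enumerate}

\section{Combinatorial properties of the gain}
\label{sec:comb}

\subsection{Restrictions and critical formulas}

Let $H$ be a set of $h$ variables and let $\tau\in\{0,1,*\}^H$. The \emph{restriction} $F^\tau$ is obtained by deleting each clause that has a true or starred literal under $\tau$, and then deleting the literals on $H$ from the other clauses.

\begin{lemma}
\label{lem:res}
Suppose that $\tau$ has $s$ stars and deletes $r$ clauses. For $y$ extending $\tau$, let $n_H(y)$ be the number of constrained variables in $H$. Then
\begin{align}
f_F(y)&\le\lambda^{n_H(y)}f_{F^\tau}(y),\label{eq:res1}\\
\E[f_F;\,y_H=\tau]&\le b^{-h}\rho^s(1-\rho)^{(h-s-r)_+}R(F^\tau).\label{eq:res2}
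\end{align}
\end{lemma}

\begin{proof}
A surviving clause loses only false literals, so it is violated or constraining exactly when its shortened form is. A deleted clause cannot constrain a variable outside $H$. This gives~\eqref{eq:res1}. A variable of $H$ can be constrained only by a deleted clause, and each clause constrains at most one variable. Thus $n_H(y)\le\min(r,h-s)$. Since $\nu(\tau)=b^{-h}\rho^s(1-\rho)^{h-s}$, we obtain~\eqref{eq:res2}.
\end{proof}

A \emph{minor} of $F$ is obtained by deleting clauses and occurrences of literals. It is \emph{proper} if something is deleted. Restrictions are minors, and taking a minor does not decrease the girth.

\begin{definition}
For $g_0>0$, a formula $F$ is \emph{$g_0$-critical} if $R(F)>e^{g_0m(F)}$, while $R(F')\le e^{g_0m(F')}$ for every proper minor $F'$.
\end{definition}

If $0<g_0<g_\ell$, then there is a $g_0$-critical formula of girth at least $\ell$: start with a formula satisfying the strict inequality, and pass to a minimal minor that still does. A critical formula has at least one clause and no empty clause.

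\begin{lemma}
\label{lem:crit}
Let $F$ be $g_0$-critical.
\begin{enumerate}
\item[(a)] The width $j$ of each clause satisfies $jb^{-j}>g_0$.
\item[(b)] Each variable has degree less than $(2/g_0)\ln(2\lambda)$.
\item[(c)] If $F'$ is obtained by deleting $r$ clauses, then $R(F')\le e^{-g_0r}R(F)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m=m(F)$. Let $a$ be a clause of width $j$. The assignments under which $a$ is inactive contribute at most $R(F-a)$ to $R(F)$. There are $j$ patterns on the variables of $a$ that make it active and not violated. By~\eqref{eq:res2}, each contributes at most $b^{-j}e^{g_0(m-1)}$. Hence $e^{g_0}<1+jb^{-j}$, which gives (a).

Now take a variable of degree $\Delta\ge1$. Each of its three values gives a proper minor. The value $*$ and at least one Boolean value delete at least $\Delta/2$ clauses. By~\eqref{eq:res2}, we get $b<1+2e^{-g_0\Delta/2}$, which is (b) because $b-1=1/\lambda$. Part (c) is trivial for $r=0$. Otherwise $R(F')\le e^{g_0(m-r)}<e^{-g_0r}R(F)$.
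\end{proof}

\subsection{The size of the gain}

We first show that the gain is positive at every girth.

\begin{lemma}
\label{lem:pos}
Let $C$ be a positive integer with $e^{-C}\ln\lambda\le\rho/4$, and let $j=\lceil8C/\rho\rceil$. Then $g_\ell\ge2^{-j}$ for every $\ell$.
\end{lemma}

\begin{proof}
For any two degrees that are at least $2$, there are biregular bipartite graphs of arbitrarily large girth~\cite{FLSUW}. Take one of girth at least $\ell$, with $n$ variables of degree $\Delta=C(2^j-1)$ and $m=n\Delta/j$ clauses of width $j$. Choose the signs of the literals independently and uniformly.

A fixed $x\in\{0,1\}^n$ is a solution with probability $(1-2^{-j})^m\ge e^{-Cn/j}$. Conditioned on this event, each variable is unconstrained with probability $(1-\frac1{2^j-1})^\Delta\le e^{-C}$. By Jensen's inequality, the conditional expectation of $W(x)$ is at least $(1-\rho)^{ne^{-C}}$. Summing over $x$, we find a choice of signs with
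\[
\frac{\ln R(F)}n\ge\ln\frac2b-\frac Cj-e^{-C}\ln\lambda\ge\frac\rho2-\frac\rho8-\frac\rho4=\frac\rho8.
\]
Therefore $(\ln R(F))/m\ge\rho j/(8\Delta)\ge2^{-j}$.
\end{proof}

In the other direction, narrow clauses give no gain at all.

\begin{lemma}
\label{lem:ppz}
If every clause of $F$ has width at most $\kappa:=1+(\ln b)/\ln\lambda$, then $R(F)\le1$.
\end{lemma}

\begin{proof}
Fix an order $\pi$ of the variables and generate $y$ in that order. Call a variable \emph{forced} if it comes last in a clause whose other literals have all been made false. Set a forced variable so as to satisfy the first such clause, and draw every other variable from $\nu$.

A valid $y$ obeys all of these forcings, and $\nu(0)=\nu(1)=\lambda^{-\kappa}$. So $y$ is generated with probability $\nu(y)\lambda^{\kappa t(\pi,y)}$, where $t(\pi,y)$ is the number of forced variables. For uniformly random $\pi$, each constrained variable of $y$ is forced with probability at least $1/\kappa$. By Jensen's inequality, $y$ is then generated with probability at least $\nu(y)\lambda^{n_c(y)}$. These probabilities sum to at most $1$.
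\end{proof}

The formula $E=(x_1\vee x_2)\wedge(\bar x_1\vee\bar x_2)$ has the valid assignments $01$, $10$ and $**$. Thus $R(E)=(2+\rho^2)/b^2$. For $\rho$ near $1$, no formula gains more per clause.

\begin{lemma}
\label{lem:exact}
If $0.9\le\rho<1$, then $R(F)\le R(E)^{m(F)/2}$ for every formula $F$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:exact}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:const}]
For $\rho\le1/2$ we may take $C=2$ in Lemma~\ref{lem:pos}, so $g_\ell\ge2^{-\lceil16/\rho\rceil}$. A critical formula has $R>1$, so by Lemma~\ref{lem:ppz} it has a clause of width greater than $\kappa$. Lemma~\ref{lem:crit}(a) then gives
\[
g_\ell\le\max_{j>\kappa}jb^{-j}=\exp\Big(-\frac{(\ln2)^2+o(1)}\rho\Big)\qquad(\rho\to0).
\]
The first claim follows, since $(\ln2)^2>0.48$ and $16\ln2<12$. For $\rho\ge0.9$, Lemma~\ref{lem:exact} gives $g_4=\frac12\ln(2+\rho^2)-\ln b$, which is the second claim.
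\end{proof}

\section{Marginals below the threshold}
\label{sec:alg}

This section proves Theorem~\ref{thm:main}(a). Write $g=g_\ell$ and $c=c_\ell$, and let $\phi$ be a $(k,d,\ell)$-formula with $1\le d\le(c-\eps)k$. Number its clauses $1,\dots,m$, and identify sets of clauses with subformulas. Put $\delta=\eps/(2\bar c)$, so that
\begin{equation}
\label{eq:delta}
\frac{c-\eps}{1-\delta}\le c-\frac\eps2.
\end{equation}

An expansion over all sets of active clauses would lose a constant factor per clause, and so would miss the threshold. We expand only over clauses that bring in at least $\delta k$ new variables. The others are kept intact and bounded by the definition of $g$.

\subsection{An exact expansion}

Let $T$ be a set of clauses. A clause $a$ is \emph{covered} by $T$ if fewer than $\delta k$ of its variables lie outside the clauses $a'\in T$ with $a'<a$. Let $K(T)$ be the set of covered clauses, and call $T$ \emph{admissible} if $T\cap K(T)=\emptyset$. For admissible $T$, put
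\[
\Phi_T=\Ind{\text{all clauses of $T$ are active}}\sum_{S\subseteq T}(-1)^{|T\setminus S|}f_{S\cup K(T)}.
\]
Put $\Phi_T=0$ for all other $T$.

Say that two clauses \emph{meet} if they share a variable. Let $\Gamma$ be the graph on the clauses in which two are adjacent if one can be reached from the other in at most three such steps. Its closed neighborhoods have size at most $D:=(kd)^3$.

\begin{lemma}
\label{lem:exp}
We have $f_\phi=\sum_T\Phi_T$. If $\gamma_1,\dots,\gamma_r$ are the components of the subgraph of $\Gamma$ induced by $T$, then $\Phi_T=\prod_j\Phi_{\gamma_j}$, and the factors depend on disjoint sets of variables.
\end{lemma}

\begin{proof}
We show by induction on $t=0,\dots,m$ that
\[
f_\phi=\sum_{\substack{T\subseteq[t]\\\text{admissible}}}\Ind{\text{all of $T$ active}}\sum_{S\subseteq T}(-1)^{|T\setminus S|}f_{S\cup(K(T)\cap[t])\cup\{t+1,\dots,m\}}.
\]
The case $t=0$ is trivial. For the inductive step let $a=t+1$. Leave unchanged the terms in which $T$ covers $a$. In each other term, write the subformula as $B\cup\{a\}$ with $a\notin B$, and use
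\[
f_{B\cup\{a\}}=f_B+\Ind{a\text{ active}}\,(f_{B\cup\{a\}}-f_B).
\]
Whether a clause is covered depends only on the earlier members of $T$. So the three new terms are those indexed at step $t+1$ by $(T,S)$, $(T\cup\{a\},S\cup\{a\})$ and $(T\cup\{a\},S)$. The case $t=m$ is the first claim.

Each clause meets members of at most one $\gamma_j$, and each clause covered by $T$ meets a member of $T$. Hence $K(T)$ is the disjoint union of the sets $K(\gamma_j)$, and $T$ is admissible exactly when every $\gamma_j$ is. If $\gamma_i\cup K(\gamma_i)$ and $\gamma_j\cup K(\gamma_j)$ shared a variable for $i\ne j$, then $\Gamma$ would have an edge between $\gamma_i$ and $\gamma_j$. The second claim now follows from the multiplicativity of $f$.
\end{proof}

\begin{lemma}
\label{lem:weight}
For every non-empty $T$, we have $\E|\Phi_T|\le\big(2(2k+1)\lambda e^{-g\eps\delta k/2}\big)^{|T|}$.
\end{lemma}

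\begin{proof}
Assume that $T$ is admissible. Let $H$ be the set of its variables, so that $h=|H|\ge\delta k|T|$. At most $(2k+1)^{|T|}$ patterns $\tau$ on $H$ make all of $T$ active, and each has $s\le|T|$ stars.

Fix such a pattern and a set $S\subseteq T$, and let $B=S\cup K(T)$. Each clause of $B$ has at least $(1-\delta)k$ variables in $H$. Counting occurrences and using~\eqref{eq:delta}, we get
\[
|B|\le\frac{hd}{(1-\delta)k}\le\Big(c-\frac\eps2\Big)h.
\]
Suppose that $\tau$ deletes $r$ clauses of $B$. Since $B^\tau$ has girth at least $\ell$, we have $R(B^\tau)\le e^{g(|B|-r)}$. Also $1-\rho\le e^{-g}$ and $b=e^{g(c-1)}$. So~\eqref{eq:res2} gives
\[
\E[f_B;\,y_H=\tau]\le e^{-g(c-1)h}\,e^{-g(h-s-r)}\,e^{g(|B|-r)}=e^{g(|B|-ch+s)}\le\lambda^{|T|}e^{-g\eps h/2}.
\]
It remains to sum over $\tau$ and $S$.
\end{proof}

\subsection{Convergence and approximation}

\begin{lemma}
\label{lem:poly}
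Let $\Gamma$ be a graph whose closed neighborhoods have size at most $D$. Give each non-empty connected vertex set $\gamma$ a real weight with $|w(\gamma)|\le\xi^{|\gamma|}$, where $\xi\le1/(240D^2)$. For a vertex set $U$, let
\[
\Xi(U)=\sum_{T\subseteq U}\ \prod_{\gamma\text{ a component of }\Gamma[T]}w(\gamma).
\]
Then $\Xi(U)>0$, and $|\ln\Xi(U)-\ln\Xi(U-v)|\le30D\xi$ for all $v\in U$. If $D$ is fixed and each $w(\gamma)$ can be computed in time $2^{O(|\gamma|)}$ times a polynomial, then $\Xi$ has an FPTAS.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $i$ and $x$. Let $\Xi$ and $\Xi'$ be defined by the weights $w(\gamma)=\E\Phi_\gamma$ and $w'(\gamma)=\E[\Phi_\gamma\mid y_i=x]$. Both expectations are under product measures, so Lemma~\ref{lem:exp} gives
\[
Z(\phi)=b^n\,\Xi([m]),\qquad p^\phi_\rho(y_i=x)=\nu(x)\,\frac{\Xi'([m])}{\Xi([m])}.
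\]
By Lemma~\ref{lem:weight}, both weights are bounded in absolute value by $\xi^{|\gamma|}$, where
\[
\xi=\frac{2(2k+1)\lambda}{\min(\nu(0),\nu(*))}\,e^{-g_\infty\eps\delta k/2}.
\]
Since $D\le(\bar ck^2)^3$, Lemma~\ref{lem:poly} applies for all $k\ge k_0(\rho,\eps)$. The function $\Phi_\gamma$ involves at most $k^2d|\gamma|$ variables, so the weights can be computed exactly by enumeration. This gives the FPTAS.

At most $kd^2\le D$ clauses meet a clause containing $i$. If $\gamma$ contains none of them, then $w(\gamma)=w'(\gamma)$. Removing these clauses one at a time from $\Xi$ and $\Xi'$ shows that $|\ln\Xi'([m])-\ln\Xi([m])|\le60D^2\xi$. This is $e^{-\Omega(k)}$, uniformly in $\ell$, which proves the bound on the marginals.
\end{proof}

\section{Expansion arguments above the threshold}
\label{sec:hard}

This section proves Theorem~\ref{thm:main}(b). We build a formula whose MRF is concentrated on assignments in which a large set of variables is identically zero. These variables can then be used to pad short clauses, so that any formula of small width and degree, and of the required girth, can be simulated.

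Write $c=c_\ell$. The class of formulas grows with $d$, so we may take $d=\lceil(c+\eps)k\rceil$. Set
\[
\sigma=c-1+\frac\eps2,\qquad g_0=\frac{\ln b}{c-1+\eps/4},\qquad \underline g=\frac{\ln b}{\bar c},\qquad\eta=\frac{\underline g\,\eps}4.
\]
Then $\underline g\le g_0<g_\ell\le\ln\lambda$ and $g_0\sigma\ge\ln b+\eta$. Choose a positive integer $A$ and a number $\theta\in(0,1)$ with
\begin{equation}
\label{eq:const}
\lambda e^{-\underline gA}\le\frac\rho2,\qquad\theta\le\frac\eps{8A},\qquad2\theta\ln\lambda\le\frac\eta2.
\end{equation}
Fix a $g_0$-critical formula $F$ of girth at least $\ell$. By Lemma~\ref{lem:crit}, its widths and degrees are at most some $J=J(\rho)$. None of $\eta$, $A$, $\theta$ and $J$ depends on $\ell$.

\subsection{The template}

For a large integer $M$, take $M$ \emph{hub} variables and $t=\lceil\sigma M/m(F)\rceil$ disjoint copies of $F$ on further variables. The $m'=t\,m(F)$ clauses of these copies are the \emph{gain clauses}. We take $M$ large enough that $\sigma M\le m'\le(\sigma+\eps/4)M$. For each hub variable $z$, add a \emph{lock clause}, which initially consists of the literal $\bar z$. We then bring every clause to width $k$ by adding positive literals on hub variables. The added variables are the \emph{parents} of the clause, and the resulting formula is the \emph{template}.

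For a set $X$ of hub variables, let $\hit(X)$ be the number of gain clauses with a parent in $X$.

\begin{lemma}
\label{lem:temp}
For $k\ge k_0(\rho,\eps)$ and all sufficiently large $M$, the parents can be chosen so that:
\begin{enumerate}
\item[(T1)] the template is a $(k,d-1,\ell)$-formula;
\item[(T2)] if $|X|\le\theta M$, then $\hit(X)\ge A|X|$;
\item[(T3)] if $|X|>\theta M$, then at most $\theta M$ clauses have fewer than two parents in $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:temp}.
\end{proof}

Fix such a template with $e^{-\eta M/2}\le\rho/4$. It depends only on $\rho$, $\eps$, $k$ and $\ell$, so it is a constant for the purposes of the reduction.

\subsection{Stability of the all-zero state}

Form a \emph{ring} from $N\ge2$ copies of the template, called layers and indexed modulo $N$, with one change: the lock clauses of layer $i$ take their parents from layer $i-1$. The factor graph of the ring is an $N$-fold covering graph of that of the template. So the ring is also a $(k,d-1,\ell)$-formula.

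An assignment is \emph{on} if all hub variables in all layers are $0$, and \emph{off} otherwise. Let $R_\on$ and $R_\off$ be the contributions of the two kinds to the value of $R$ for the ring. In an on assignment, each hub variable is constrained by its lock clause, and the gain clauses act as the clauses of $F$. Hence
\[
R_\on=b^{-MN}R(F)^{tN}.
\]

\begin{lemma}
\label{lem:ring}
$R_\off\le2^M(1-\rho/4)^NR_\on$.
\end{lemma}

\begin{proof}
For a set $X$ of hub variables of the template, let $P(X)$ be the set of hub variables whose lock clause has a parent in $X$. Let $u(X)$ count the members of $X$ that are the only parent in $X$ of some clause.

Given a valid assignment of the ring, let $X_i$ be the set of hub variables of layer $i$ with value $1$ or $*$, and let $P_i=P(X_{i-1})$. The lock clauses force $X_i\subseteq P_i$. So if one $X_i$ is empty, then all are. In an off assignment, therefore, every $X_i$ is non-empty.

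A hub variable with value $0$ can be constrained only by its lock clause, and only if it lies outside $P_i$. At most $u(X_i)$ hub variables of layer $i$ with value $1$ are constrained. Thus layer $i$ has at most $M-|P_i|+u(X_i)$ constrained hub variables. Fixing the hub variables deletes $\hit(X_i)$ gain clauses of layer $i$. Finally, the $\nu$-probability that layer $i$ has non-zero set $X_i$ is $b^{-M}(1-\rho)^{M-|X_i|}$. Apply~\eqref{eq:res1} with $H$ the set of all hub variables, and then Lemma~\ref{lem:crit}(c) to each copy of $F$. This gives
\begin{equation}
\label{eq:transfer}
\frac{R_\off}{R_\on}\le\sum_{X_1,\dots,X_N\ne\emptyset}\ \prod_{i=1}^NQ(P(X_{i-1}),X_i),
\end{equation}
where $X_0=X_N$ and
\[
Q(P,X)=\Ind{X\subseteq P}\,(1-\rho)^{|P\setminus X|}\,\lambda^{u(X)}e^{-g_0\hit(X)}.
\]

We claim that $\sum_{X\ne\emptyset}Q(P,X)\le1-\rho/4$ for every $P$. For $P=\emptyset$ the sum is zero, so assume $P\ne\emptyset$.
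\begin{enumerate}
\item[(i)] If $|X|\le\theta M$, then $u(X)\le|X|$, (T2) and~\eqref{eq:const} give $\lambda^{u(X)}e^{-g_0\hit(X)}\le(\rho/2)^{|X|}$. By the binomial theorem, these sets contribute at most $(1-\rho/2)^{|P|}\le1-\rho/2$.
\item[(ii)] If $|X|>\theta M$, then (T3) gives $u(X)\le\theta M$ and $\hit(X)\ge(\sigma-\theta)M$. Since $\sum_{X\subseteq P}(1-\rho)^{|P\setminus X|}=b^{|P|}$, these sets contribute at most
\[
b^M\lambda^{\theta M}e^{-g_0(\sigma-\theta)M}\le e^{-(\eta-2\theta\ln\lambda)M}\le e^{-\eta M/2}\le\rho/4.
\]
\end{enumerate}
This proves the claim. In~\eqref{eq:transfer}, fix $X_0$ in one of at most $2^M$ ways and drop the requirement $X_N=X_0$. Summing over $X_N,\dots,X_1$ in turn gives the lemma.
\end{proof}

\subsection{Simulating narrow formulas}

Write $|\psi|=n(\psi)+m(\psi)$.

\begin{proposition}
\label{prop:sim}
Let $\psi$ have widths between $2$ and $k$, degrees at most $d$, and girth at least $\ell$. In polynomial time one can construct a $(k,d,\ell)$-formula $\phi$ on $O(|\psi|)$ variables, including those of $\psi$, and a rational number $Z_\on$, such that
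\[
1\le\frac{Z(\phi)}{Z_\on Z(\psi)}\le1+2^{-|\psi|}.
\]
Under $p^\phi_\rho$, the law of the variables of $\psi$ is within total variation distance $2^{-|\psi|}$ of $p^\psi_\rho$.
\end{proposition}

\begin{proof}
Take a ring with $N=C|\psi|$ layers, where $C\ge k\ell$ is a large constant. Pad the clauses of $\psi$ to width $k$ with positive hub literals. Choose all the added occurrences in different layers, at cyclic distance at least $\ell$ from one another. Let $\phi$ consist of the ring and the padded clauses. Its degrees are at most $d$. A cycle that uses an added occurrence contains a path in the ring between two of the chosen layers, so the girth is at least $\ell$.

In an on assignment, the added literals are false and the padded clauses act as those of $\psi$. So the on assignments contribute $R_\on R(\psi)$ to $R(\phi)$. Conditioned on them, the variables of $\psi$ have law exactly $p^\psi_\rho$. The off assignments contribute at most $\lambda^{m(\psi)}R_\off$. The all-$*$ assignment shows that $R(\psi)\ge(\rho/b)^{n(\psi)}$. By Lemma~\ref{lem:ring}, the ratio of the off contribution to the on contribution is at most
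\[
\lambda^{m(\psi)}(b/\rho)^{n(\psi)}\,2^M(1-\rho/4)^N\le2^{-|\psi|}
\]
when $C$ is large. Both claims follow, with $Z_\on=Z(F)^{tN}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\chi$ be a $3$-SAT instance with $v$ variables, and let $S=|\chi|+1$. We may assume that $S$ is large. Let $L=C'S^2$, where the integer constant $C'\ge\ell$ is large enough that $3^S\rho^Lb^{S^2}\le2^{-S^2}$.

An \emph{implication cycle} has variables $w_i$ and clauses $(\bar w_i\vee w_{i+1})$, with indices modulo $L$. Its valid assignments are all-$0$, all-$1$ and all-$*$. In the first two, every variable is constrained. Build $\psi$ as follows.
\begin{itemize}
\item Take one implication cycle for each variable of $\chi$, and one more, called the \emph{switch}.
\item Write each clause of $\chi$ on variables of the corresponding cycles, and append a negated variable of the switch. Use a new position for each occurrence, with positions at least $\ell$ apart on each cycle.
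\item For $S^2$ distinct variables $w$ of the switch, add a clause $(w\vee e_w)$, where $e_w$ is a new variable.
\end{itemize}
Then $\psi$ has widths between $2$ and $4$, degrees at most $4$, and girth at least $\ell$. Also $S^2\le|\psi|=O(S^3)$.

Fix the states of the cycles. Summing over $e_w$ gives a factor $b$ if the switch is $1$, and a factor $1$ otherwise. The assignments with a starred cycle therefore have total weight at most $3^S\rho^Lb^{S^2}\le2^{-S^2}$. Among the others, those with switch $0$ have total weight $2^v$. Those with switch $1$ have total weight $b^{S^2}$ times the number of solutions of $\chi$.

If $\chi$ is unsatisfiable, then $Z(\psi)\le2^v+1$, and the switch is $0$ with probability $1-e^{-\Omega(S^2)}$. If $\chi$ is satisfiable, then $Z(\psi)\ge b^{S^2}$, and the switch is $1$ with probability $1-e^{-\Omega(S^2)}$. Apply Proposition~\ref{prop:sim}, and let variable $1$ belong to the switch. The resulting formula has $n=O(S^3)$ variables, so $\sqrt n=o(S^2)$. Both assertions follow.
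\end{proof}

\section{Pure survey propagation}
\label{sec:one}

At $\rho=1$, the partition function counts the \emph{cores} (also called covers), which are the valid assignments in which every unstarred variable is constrained. Here the threshold can be found without taking $k$ large.

\begin{theorem}
\label{thm:one}
Let $k\ge3$. If $d\le k$, then the number of cores of a $(k,d,4)$-formula and the marginals of $p_1$ can be computed exactly in polynomial time. If $d\ge k+1$, then approximating the number of cores within a factor $2$ is NP-hard.
\end{theorem}

\begin{proof}
Let $d\le k$, and let $U$ be the set of unstarred variables of a core. Each variable of $U$ is constrained by a clause of its own, whose variables all lie in $U$. (The same observation underlies the bound on the size of cores in~\cite{MMW}.) These clauses use $k|U|$ occurrences of variables in $U$, and hence all of them. So $U$ is the variable set of a union of connected components. Each variable in $U$ has exactly one true occurrence and $k-1\ge2$ false ones, and this determines its value. Each component thus has at most one core other than all-$*$, and the candidate is easy to find and check. This proves the first claim.

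For the second claim, let $G$ be a graph. Give each vertex a \emph{hub} with variables $z_i$ and clauses $(\bar z_i\vee z_{i+1}\vee\dots\vee z_{i+k-1})$, with indices modulo $k^2|V(G)|$. By the first part, the cores of a hub are all-$0$ and all-$*$. For each edge of $G$, take new variables $e_1,\dots,e_{k-1},w$ and add the following clauses.
\begin{itemize}
\item For each $j$, add a clause consisting of $\bar e_j$ and $k-1$ positive literals from the hub of one endpoint. Use each endpoint for at least one $j$, and use each hub variable at most once overall.
\item Add the two clauses $(e_1\vee\dots\vee e_{k-1}\vee w)$ and $(e_1\vee\dots\vee e_{k-1}\vee\bar w)$.
\end{itemize}
All degrees are at most $k+1$.

Consider a core. If $w$ were constrained, then all the $e_j$ would be $0$, and one of the last two clauses would be violated. So $w=*$. These two clauses then constrain nothing, and they require exactly that the $e_j$ are not all $0$. It follows that $e_j\ne1$, so the clause containing $\bar e_j$ cannot constrain a hub variable. Each hub therefore carries a core of its own, which is all-$0$ or all-$*$. Each $e_j$ must take the value of its hub. We conclude that the all-$0$ hubs form an independent set of $G$. Conversely, each independent set gives exactly one core in this way.

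It remains to recall why independent sets are hard to count. Take a graph with $v$ vertices and independence number $\alpha$, and replace each vertex by $L=v+3$ non-adjacent twins. The new graph has between $2^{L\alpha}$ and $2^{L\alpha+v}$ independent sets. An approximation within a factor $2$ determines $\alpha$.
\end{proof}

\section{Conclusion}
\label{sec:concl}

For $\rho>0$, the extended MRF rewards constrained variables, so a clause can raise the partition function as well as lower it. We have shown that, for large $k$, the largest possible increase per clause determines the degree at which inference becomes hard. The same degree marks the first appearance of substantial biases. In the worst case, then, no fixed rational $\rho\in(0,1)$ has a range of degrees of length proportional to $k$ in which marginals are both informative and efficiently computable, unless $\mathrm P=\mathrm{NP}$.

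Several questions remain. We know $g_\ell(\rho)$ exactly only for $\ell=4$ and $\rho\ge0.9$. It would be interesting to identify the extremal formulas for smaller $\rho$, and to know whether $g_\infty$ is given by a Bethe variational formula. We also do not know how the threshold passes from linear to exponential in $k$ when $\rho$ tends to zero with $k$. Theorem~\ref{thm:const} suggests that the passage is complete when $\rho$ is of order $1/k$.

\appendix

\section{Proof of Lemma~\ref{lem:exact}}
\label{app:exact}

Put $\zeta=\sqrt{2+\rho^2}$ and $\beta=\zeta/b$, so that $R(E)=\beta^2$. For $0.9\le\rho<1$ we have $\beta>1$ and $1-\rho\le1/\beta$. All numerical bounds below follow from $1-\rho\le0.1$, $1\le b\le1.1$, $\rho b\le1$ and $\zeta^2\ge2.81$.

If the lemma fails, then there is a $(\ln\beta)$-critical formula $F$, with $m$ clauses say. It has no clause of width one, since~\eqref{eq:res2} would then give $R(F)\le b^{-1}\beta^{m-1}$. Call $\beta^{-m}\E[f_F;\mathcal A]$ the \emph{mass} of an event $\mathcal A$. We consider only variables that occur in $F$. By~\eqref{eq:res2} and criticality,
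\begin{equation}
\label{eq:mass}
\text{a star-free pattern on $h\ge1$ variables deleting $r$ clauses has mass at most }b^{-h}\beta^{-\max(h,r)}.
\end{equation}
For a literal $u$, let $d(u)$ be its number of occurrences. Let $T(u)$ be the mass of the event that $u$ is true, and $T_*$ that of the event that it is starred. Since $R(F)>\beta^m$, every variable satisfies
\begin{equation}
\label{eq:three}
T(u)+T(\bar u)+T_*>1.
\end{equation}
For a variable of degree $\Delta$,~\eqref{eq:res2} gives $T_*\le\rho b^{-1}\beta^{-\Delta}\le b^{\Delta-2}\zeta^{-\Delta}$. Hence
\[
T_*\le0.356\ \ (\Delta\ge2),\qquad T_*\le0.234\ \ (\Delta\ge3),\qquad T_*\le0.154\ \ (\Delta\ge4).
\]
Similarly, $T(u)\le(1-\rho)/b\le0.1$ if $d(u)=0$, and $T(u)\le b/\zeta^2\le0.392$ if $d(u)\ge2$.

\paragraph{Pure literals.} Suppose that $d(\bar u)=0$. If $d(u)\ge2$, then the left side of~\eqref{eq:three} is at most $0.392+0.1+0.356<1$. So suppose that $u$ occurs only in the clause $a$, and fix the values of all other variables. If the other literals of $a$ are false, then $u$ cannot be starred, and making $u$ true contributes a factor $\nu(1)\lambda=1/b$. Otherwise, $a$ is inactive when $u$ is true or starred, an event of probability $1/b$. Thus
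\[
T(u)+T_*=b^{-1}\beta^{-m}R(F-a)\le1/\zeta\le0.597,
\]
and~\eqref{eq:three} fails again. So every variable occurs with both signs.

\paragraph{Literals that occur once.} Let $u$ occur only in the clause $a$. Call $u$ \emph{paired} if $a=(u\vee v)$ and $F$ contains $(\bar u\vee\bar v)$. In this case, making $u$ true forces $v$ to be false, so~\eqref{eq:mass} gives $T(u)\le\zeta^{-2}\le0.356$.

Suppose that $u$ is not paired. By~\eqref{eq:res1}, the event that $u$ is true and unconstrained has mass at most $(1-\rho)/\zeta\le0.060$. If $u$ is true and constrained, then all other literals of $a$ are false. We bound the mass of this event in three cases.
\begin{enumerate}
\item[(i)] If $a$ has width at least $3$, then~\eqref{eq:mass} gives the bound $\zeta^{-3}\le0.213$.
\item[(ii)] If $a=(u\vee v)$ and $d(\bar v)\ge2$, then at least three clauses are deleted, and~\eqref{eq:mass} gives $b/\zeta^3\le0.234$.
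\item[(iii)] Otherwise $a=(u\vee v)$, and $\bar v$ occurs in exactly one clause $a'$. This clause has width at least $2$, does not contain $u$, and is not $(\bar u\vee\bar v)$. So it has a literal $w$ on a third variable. The part of the event in which the variable of $v$ is unconstrained has mass at most $(1-\rho)/\zeta^2\le0.036$, by~\eqref{eq:res1}. In the remaining part $w$ is false, and~\eqref{eq:mass} gives the bound $\zeta^{-3}\le0.213$.
\end{enumerate}
In all three cases $T(u)\le0.309$.

\paragraph{Conclusion.} If $d(u)\ge2$ and $d(\bar u)\ge2$, then the left side of~\eqref{eq:three} is at most $2(0.392)+0.154<1$. If $d(u)=1$ and $d(\bar u)\ge2$, it is at most $0.356+0.392+0.234<1$. So every literal occurs exactly once. A paired literal would now lie in a connected component that equals $E$ up to signs, giving $R(F)\le\beta^2\beta^{m-2}$. So no literal is paired, and the left side of~\eqref{eq:three} is at most $2(0.309)+0.356<1$. This contradiction proves the lemma. \qed

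\section{Proof of Lemma~\ref{lem:poly}}
\label{app:poly}

A vertex lies in at most $(eD)^s$ connected sets of size $s$~\cite{BCKL}, and they can be listed in time $2^{O(s)}$ by tracing spanning trees. Let $N[\gamma]$ be the closed neighborhood of $\gamma$, and write $L(U,v)=\ln(\Xi(U)/\Xi(U-v))$. Separating the component that contains $v$ gives
\begin{equation}
\label{eq:rec}
\frac{\Xi(U)}{\Xi(U-v)}=1+\sum_{\gamma:\ v\in\gamma\subseteq U}w(\gamma)\,\frac{\Xi(U\setminus N[\gamma])}{\Xi(U-v)}.
\end{equation}
We use induction on $|U|$, starting from $\Xi(\emptyset)=1$. The last ratio in~\eqref{eq:rec} telescopes into at most $D|\gamma|$ factors $e^{-L(U',v')}$ with $U'\subseteq U-v$. By induction $|L(U',v')|\le30D\xi\le1/D$, so the ratio is at most $e^{|\gamma|}$. The sum in~\eqref{eq:rec} therefore has absolute value at most
\[
\sum_{s\ge1}(e^2D\xi)^s\le15D\xi\le\tfrac12.
\]
It follows that $\Xi(U)>0$ and $|L(U,v)|\le30D\xi$.

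For the algorithm, put $L_0=0$. For $t\ge1$, define $L_t(U,v)$ as the logarithm of the right side of~\eqref{eq:rec}, keeping only the sets with $|\gamma|\le t$, and using $L_{t-|\gamma|}$ in place of $L$ in the telescoped ratio. The same calculation gives $|L_t|\le30D\xi$.

We claim that $|L_t-L|\le2^{-t}$. This is clear for $t=0$. By induction on $t$, a set $\gamma$ of size $s\le t$ contributes an error of at most $\xi^se^sDs\,2^{s-t}$ to~\eqref{eq:rec}. The same expression bounds an omitted term with $s>t$. Since the logarithm is $2$-Lipschitz on $[\frac12,\infty)$,
\[
|L_t-L|\le2\cdot2^{-t}D\sum_{s\ge1}s(2e^2D\xi)^s\le120D^2\xi\,2^{-t}\le2^{-t-1}.
\]
The spare factor of $2$ allows each $L_t$ to be rounded to $O(t)$ bits within $[-1/D,1/D]$.

A call with parameter $t$ makes at most $Ds(eD)^s$ calls with parameter $t-s$. So $L_t$ is computed in time $2^{O(t)}$ times a polynomial. Finally, $\ln\Xi(U)$ is a sum of $|U|$ values of $L$. For additive error $\eps'$, it suffices to take $t=\lceil\log_2(|U|/\eps')\rceil$. \qed

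\section{Proof of Lemma~\ref{lem:temp}}
\label{app:temp}

We first choose a large integer $K$ depending only on $A$, $\theta$, $\eps$ and $\bar c$. We then take $k$ large in terms of these constants and $J$, and finally take $M$ large. Note that $m'\ge\eps M/2$ and $M+m'\le(c+3\eps/4)M\le(\bar c+1)M$.

Parents are added one at a time. A hub variable and a clause are \emph{far} if their distance in the current factor graph is at least $\ell$. A hub variable is \emph{saturated} if its degree is $d-1$. We only ever add an unsaturated variable to a far clause of width less than $k$. This preserves the bounds on girth and degree in (T1). As all degrees and widths are at most $d$, the number of vertices that are not far from a given vertex is bounded independently of $M$.

\paragraph{Stage 1.} Take the hub variables in turn, and do the following $K$ times for each. Add the variable to a gain clause chosen uniformly among the far ones of width less than $k/2$.

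For $k\ge4J$, a gain clause of width at least $k/2$ has received at least $k/4$ parents. There are at most $4KM/k\le m'/4$ such clauses. So there are always at least $m'/2$ choices.

If (T2) fails after this stage, then there are $s$ hub variables, with $1\le s\le\theta M$, all of whose choices lie in some set of $As$ gain clauses. Put $q=2As/m'$, which is at most $1/2$ by~\eqref{eq:const}. For a given $s$, the probability of this event is at most
\[
\binom Ms\binom{m'}{As}q^{Ks}\le\Big(\frac{4eA}\eps\,(2e)^A\,q^{K-A-1}\Big)^s\le4^{-s}
\]
when $K$ is large. So (T2) fails with probability at most $1/3$.

\paragraph{Stage 2.} Take all the clauses in turn, and do the following $K$ times for each. Add a parent chosen uniformly among the far unsaturated hub variables.

Widths remain at most $k/2+1+K\le k$. Throughout this stage, hub variables have at most $(\bar c+3)KM$ occurrences in total. Since $d-1\ge k$, at most $\theta M/4$ of them are saturated when $k$ is large.

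Fix $X$ with $|X|>\theta M$. Whatever the earlier choices were, each choice lies in $X$ with probability at least $\theta/2$. So each clause receives fewer than two parents from $X$ with conditional probability at most $\pi_K=\Pr[\mathrm{Bin}(K,\theta/2)\le1]$, which tends to $0$ as $K$ grows. By a union bound over $X$ and over sets of clauses, (T3) fails with probability at most
\[
2^M\,2^{(\bar c+1)M}\,\pi_K^{\theta M}\le1/3
\]
when $K$ is large.

\paragraph{Stage 3.} Fix an outcome of the first two stages that satisfies (T2) and (T3). Both properties are preserved when parents are added. Complete the clauses to width $k$ with arbitrary far unsaturated hub variables. Hub variables never have more than $k(M+m')\le(c+3\eps/4)kM$ occurrences in total, whereas $d-1\ge(c+7\eps/8)k$ for $k\ge8/\eps$. So a fixed positive fraction of them is always unsaturated. For large $M$, one of these is far from the clause being completed. The process therefore ends with a formula satisfying (T1)--(T3). \qed

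\end{document}
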